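# Any Sort Will Do: Universal Guarantees for Sorting with Noisy Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting algorithms are a cheap way to choose comparisons when a ranking is learned from noisy preferences. They infer most of the order by transitivity, however, and small mistakes can be chained into large ones. Existing guarantees rule this out by using the structure of a particular algorithm, usually Quicksort. Is any structure needed? We show that it is not. For $n$ random utilities with $\lambda$ items per unit of noise, *every* sorting algorithm that skips the comparisons it can deduce has expected displacement $\tilde O(\lambda^2 n)$. Under Bradley–Terry noise, insertion sort attains the exponent $2$, and no such algorithm does better than $\tilde\Omega(\lambda n)$. We also prove that repeating an arbitrary sorting algorithm and fitting the maximum-likelihood estimate gives an accurate ranking after a number of runs logarithmic in $n$, for all utilities with bounded density and gaps.

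## 1 Introduction

When comparisons are expensive, it pays to choose them adaptively. Maystre and Grossglauser (2017) proposed a simple way to do so: run a sorting algorithm several times, and fit a Bradley–Terry (BT) model to the outcomes by maximum likelihood (ML). They supported this with an analysis of Quicksort. If the utilities form a Poisson process of rate $\lambda$, then with high probability one run displaces the items by $O(\lambda^2 n)$ positions in total, and no item by more than $O(\lambda\log n)$.

Their motivating question concerned sorting algorithms in general, and it has remained open at that level. Their proofs use Quicksort's partition step and an identity for its pairwise marginals. Mergesort did slightly better in their experiments but received no guarantee, and neither did the ML estimate.

There is good reason to doubt that a general guarantee exists. Once $\lambda$ exceeds a multiple of $\log n$, the outcomes of a full round robin contain a chain of mistakes that leads from the best item to one of the worst. An algorithm that follows this chain will believe its conclusion.

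First, we show that no sorting algorithm can find such a chain in a shuffled input. Both bounds of Maystre and Grossglauser have counterparts for all sorting algorithms: the expected total displacement is $\tilde O(\lambda^2 n)$, and the maximum displacement is $\tilde O(\lambda^2+\lambda\log n)$. Here a tilde hides powers of $\log\lambda$ only. The result covers every unimodal distribution of utilities and every monotone noise model with exponential tails.

Second, we determine the range of possible behaviors. Under BT noise and uniform utilities, every sorting algorithm has displacement between $\tilde\Omega(\lambda n)$ and $\tilde O(\lambda^2n)$. Quicksort is at the lower end and insertion sort is at the upper end. The quadratic dependence on $\lambda$, which is loose for Quicksort, is thus the correct one for sorting as a whole.

Third, we show that repeated sorting works with any sorting algorithm, and we give a guarantee for the ML estimate itself.

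### 1.1 Preliminaries and Notation

The items $[n]=\{1,\dots,n\}$ have distinct utilities $\theta_1,\dots,\theta_n$. We write $a\prec b$ when $b$ wins a comparison against $a$. Given $\boldsymbol\theta$, outcomes are independent, and
$$p(a\prec b\mid\boldsymbol\theta)=F(\theta_b-\theta_a).$$
We assume that $F$ is nondecreasing, that $F(z)+F(-z)=1$, and that $F(-z)\le e^{-z}$ for $z\ge0$. This includes the BT model, $F(z)=1/(1+e^{-z})$, and Thurstone's Gaussian model. An outcome $a\prec b$ with $\theta_a>\theta_b$ is an *upset*. Its *length* is $\theta_a-\theta_b$ and its *span* is $[\theta_b,\theta_a]$.

Let $\tau(i)$ be the true rank of item $i$, with rank $1$ the worst. The *displacement* of a ranking $\sigma$ is
$$\Delta(\sigma)=\sum_i|\sigma(i)-\tau(i)|.$$
If $K(\sigma)$ is the number of pairs that $\sigma$ inverts, then $K(\sigma)\le\Delta(\sigma)\le2K(\sigma)$ (Diaconis and Graham, 1977).

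A *sorting algorithm* is a possibly randomized procedure that requests comparisons, **never requests one whose answer follows from earlier answers by transitivity**, and stops when the answers determine a total order. It outputs that order. Quicksort, Mergesort and insertion sort are of this form. Any other comparison sort, such as Heapsort or a sorting network, takes this form if implied comparisons are answered from memory. This changes nothing on noiseless inputs except to save comparisons. The items are always presented in uniformly random order, which is automatic when the utilities are i.i.d.

In the *uniform model* of rate $\lambda$, the utilities are i.i.d. uniform on $[0,n/\lambda]$. Logarithms are natural. All implied constants are absolute, and in particular do not depend on the algorithm.

**Outline of the paper.** Section 2 discusses earlier work. Section 3 presents the results with proof sketches, and Section 4 concludes. Complete proofs are in Appendix A.

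## 2 Related Work

**Classical algorithms under noise.** The closest work is that of Maystre and Grossglauser (2017), described above. Ailon (2008) showed that, under BT noise, Quicksort outputs $a$ before $b$ with probability exactly $p(a\prec b\mid\boldsymbol\theta)$. Szörényi et al. (2015) built ranking methods on this identity. Geissmann and Penna (2018) bound the inversions left by Quicksort and insertion sort when only close items can be confused, and Acharya et al. (2016) study pivoting algorithms when such errors are adversarial. For errors that do not depend on distance, see Alonso et al. (2004) and Gui and Shen (2026) on Quicksort, and Hadjicostas and Lakshmanan (2011) on Mergesort. These analyses treat specific algorithms. We know of no earlier bound that is polynomial in the noise level and holds for all of them.

**Algorithms designed for noise.** Robust sorting methods are well understood for constant error rates (Braverman and Mossel, 2008; Gu and Xu, 2023; Geissmann et al., 2025). For BT outcomes, dedicated methods order all pairs separated by $\varepsilon$ using $O(\varepsilon^{-2}n\log n)$ comparisons (Falahatgar et al., 2018); see also Ren et al. (2019) and Chierichetti et al. (2026). Theorem 3 does not improve these counts. It concerns comparisons collected by an arbitrary algorithm that takes no precautions.

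**Maximum likelihood.** Entrywise bounds for the ML estimate are available for comparison graphs that are fixed in advance (Li et al., 2022; Chen, 2023). In our setting the graph is produced adaptively by an unspecified algorithm, so its connectivity must be established as well.

**Techniques.** Our main proof is a one-to-many change of measure, in the tradition of Peierls arguments. The idea of opening a gap around mutually incomparable items was suggested by an inequality of Edelman et al. (1989) on linear extensions. We select sets with small boundary by region growing (Awerbuch, 1985). The exponential weights in the ML analysis go back to Combes and Thomas (1973).

## 3 Theoretical Results

We start with the only properties of sorting algorithms that we use. The *transcript* of a run is the set $G$ of ordered pairs $(a,b)$ for which $a\prec b$ was observed.

**Lemma 1.** *Fix the input order and the random choices of a sorting algorithm, and let $\mathcal G$ be its set of possible transcripts.*

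1. *No pair is compared twice, and every observed outcome agrees with the output.*
2. *Items that are adjacent in the output have been compared.*
3. *Distinct transcripts have distinct outputs.*
4. *If $p_{ab}\ge0$ and $p_{ab}+p_{ba}=1$ for all $a\ne b$, then $\sum_{G\in\mathcal G}\prod_{(a,b)\in G}p_{ab}=1$.*

*Proof.* An answer about two incomparable items cannot close a cycle. Hence the answers always generate a partial order, and the output extends it. Adjacent items cannot be related through a third item. Two distinct transcripts give opposite answers to the question at which they diverge. Finally, the sum in (4) is the total probability of all transcripts when outcomes are drawn independently from $p$. ∎

In particular, every noisy run is also a valid noiseless run, so worst-case comparison counts are unaffected by noise.

### 3.1 Displacement of an Arbitrary Sorting Algorithm

A density is *unimodal* if it is nondecreasing up to some point and nonincreasing after it. The following is our main result.

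**Theorem 1.** *Let $\lambda\ge2$, and let the utilities be i.i.d. with a unimodal density $f\le\lambda/n$. The output $\sigma$ of any sorting algorithm satisfies*
$$\mathbf E[\Delta(\sigma)]=O(\lambda^2n\log^7\lambda).$$
*Moreover, with probability $1-O(1/n)$,*
$$\max_i|\sigma(i)-\tau(i)|=O(\lambda^2\log^7\lambda+\lambda\log^3\lambda\,\log n).$$

The theorem also holds in the Poisson model. Given the $(n+1)$-st arrival time $T$, the first $n$ arrivals are uniform on $[0,T]$, and $T\ge n/(2\lambda)$ except with probability $e^{-\Omega(n)}$.

Theorem 1 follows from a bound on how far the utilities can descend along the output.

**Lemma 2.** *In the setting of Theorem 1, with $\lambda$ larger than an absolute constant, there are $h=\Theta(\log^3\lambda)$ and $B_0=\Theta(\lambda\log^4\lambda)$ with the following property. For every real $t$ and integer $B\ge B_0$, the probability that some item of utility at least $t+Bh$ is output before some item of utility less than $t$ is at most $3e^{-B/16}$.*

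*Proof (sketch).* Divide $[t,t+Bh)$ into $B$ bands. Long upsets are rare, so the descending output leaves a trail of items in most bands. From these trails we extract $J\approx B/\log\lambda$ pieces of roughly equal size $N$. Earlier pieces have higher utilities, so only upsets can tie one piece to another, and we choose the pieces so that few items take part in such upsets.

Now raise by $Nh$ the utilities of all other items that are output after the descent begins. This costs a factor $e^{\lambda Nh}$ in probability, paid once. It makes room for *each* piece to be stretched in about $2^N$ ways without making the transcript less likely. The few upsets that tie the pieces together are preserved by changing the noise model on a small set of tagged items. Lemma 1(4) holds in the new model too, so the descent has probability at most $e^{\lambda Nh-\Omega(NJ)}$. ∎

The random input order is essential. Consider BT noise in the uniform model with $10\log n\le\lambda=o(n)$. With high probability, every item of utility at least $1$ would lose to some lower item. An algorithm that receives the items in their true order can start at the best item, try successively lower ones until it sees an upset, and continue from the winner. These comparisons form a tree, so none is implied by the others. Yet they place the best item before one of utility less than $1$.

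### 3.2 The Best and the Worst Sorting Algorithms

By *insertion sort* we mean the algorithm that scans the current list from the bottom and places each new item just before the first item that beats it.

**Theorem 2.** *Let the outcomes follow the BT model, and let $\lambda$ be larger than an absolute constant.*

*(a) If $\lambda\le n$ and the utilities lie in an interval of length $n/\lambda$, then every sorting algorithm has $\mathbf E[\Delta(\sigma)]=\Omega(\lambda n/\sqrt{\log\lambda})$.*

*(b) In the uniform model with $\lambda\le\sqrt n$, insertion sort has $\mathbf E[\Delta(\sigma)]=\Omega(\lambda^2n)$.*

*Proof (sketch).* An accurate output has little entropy, and it determines the transcript. A typical item can therefore take part in only $O(\log\lambda)$ uncertain comparisons, which cannot locate it more precisely than $1/\sqrt{\log\lambda}$. For (b), a misplaced item acts as a barrier at which slightly better items get stuck, and these become higher barriers in turn. ∎

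Ailon's identity immediately gives $\mathbf E[K(\sigma)]\le\lambda n\log2$ for Quicksort in the uniform model. Both exponents of $\lambda$ are therefore sharp, and Quicksort is within a factor $O(\sqrt{\log\lambda})$ of the best sorting algorithm. The restriction on $\lambda$ in (b) is needed because $\Delta\le n^2$.

### 3.3 Sorting Repeatedly

We now run the algorithm $m$ times, with a fresh shuffle and fresh outcomes each time. The utilities are fixed. Call a ranking *$\varepsilon$-accurate* if it correctly orders every pair whose utilities differ by more than $\varepsilon$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\lambda\ge2$ and $0<\varepsilon\le1/2$, and suppose that no closed unit interval contains more than $\lambda$ utilities. Run any sorting algorithm $m\ge\lambda^C\varepsilon^{-2}\log n$ times under the BT model. Then, with probability at least $1-1/n$:*

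*(a) An explicit estimator, which depends on $\lambda$ and $\varepsilon$ but not on the algorithm, returns an $\varepsilon$-accurate ranking.*

*(b) If consecutive utilities differ by at most $\log\lambda$, then the ML estimate exists, is unique up to translation, and induces an $\varepsilon$-accurate ranking.*

*Proof (sketch).* The algorithm cannot tell a group of nearby items apart until it compares one of them with a close opponent, and it must eventually do so. By symmetry, any two nearby items are often compared directly or share a frequent close opponent. For (b), a weighted energy estimate shows that noise far away in the ranking has little influence on each estimated gap. ∎

In the uniform model, with high probability, every unit interval contains $O(\lambda+\log n)$ utilities. On average, at most $\lambda\varepsilon n$ pairs are within distance $\varepsilon$. Taking $\varepsilon=1/(\lambda\log n)$, we find that $(\lambda\log n)^{O(1)}$ runs of any sorting algorithm recover the exact rank of all but $o(n)$ items with high probability. When $\lambda\ge\log n$, the gap condition also holds with high probability, and the ML estimate achieves this.

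## 4 Conclusion

Robustness to distance-dependent noise is shared by all sorting algorithms on random inputs, provided that they do not ask what they can deduce. The choice of algorithm decides only where the displacement falls between $\lambda n$ and $\lambda^2n$, up to powers of $\log\lambda$.

Some limitations remain. We do not know whether the logarithms in Theorems 1 and 2 are necessary, or whether Theorem 1 holds for every fixed utility vector of bounded density. The powers of $\lambda$ in our proof of Theorem 3 ($12$ for part (a) and $56$ for part (b)) are crude, so that result does not predict performance at small budgets.

## A Proofs

In Theorems 1 and 3, increasing $\lambda$ only weakens the hypotheses. We therefore assume throughout that $\lambda$ exceeds a sufficiently large absolute constant. Since a run compares each pair at most once, we may draw its outcomes for all pairs in advance.

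### A.1 Lemma 2

Condition on the random choices of the algorithm, so that it is deterministic. The pair $(G,\boldsymbol\theta)$ then has density
$$\prod_if(\theta_i)\prod_{(a,b)\in G}F(\theta_b-\theta_a)\qquad\text{on }\mathcal G\times\mathbb R^n.\tag{1}$$
Set
$$\ell=\lceil6\log\lambda\rceil,\quad A=30\ell,\quad R=2A\ell+1,\quad h=R\ell,\quad B_0=\lceil4\lambda h\ell\rceil.$$
Fix $t$ and $B\ge B_0$, and let $D$ be the event in the lemma. Divide $I=[t,t+Bh)$ into $B$ half-open *bands* of length $h$, and each band into $R$ *layers* of length $\ell$, numbered from below.

An upset is *long* if its length exceeds $\ell$. A band is *regular* if it contains at most $8\lambda h$ utilities and meets the span of no long upset in $G$.

**Lemma 3.** *With probability at least $1-2e^{-B/16}$, at least $B/2$ bands are regular.*

*Proof.* By a Chernoff bound, $I$ contains at most $2\lambda Bh$ utilities except with probability $e^{-\lambda Bh/3}$. In that case, at most $B/4$ bands contain more than $8\lambda h$.

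Let $Y$ be the number of bands met by spans of long upsets, among all outcomes drawn in advance. From the spans that meet $I$, take a minimal subfamily with the same union, and order it by left endpoints. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. A span of length $z$ meets at most $2+z/h$ bands. Hence some family of these upsets, no two sharing an item, has $\sum(2+z/h)\ge Y/2$.

For an ordered pair of items, let $X=e^{2+z/h}$ if the pair forms a long upset of length $z$ whose span meets $I$, and let $X=0$ otherwise. Then
$$n^2\,\mathbf E[X]\le\lambda^2\int_\ell^\infty(Bh+z)\,e^{2-z/2}\,dz=O(Bh/\lambda)\le B/16.$$
The variables of disjoint pairs are independent. Summing over all families of disjoint pairs gives
$$\mathbf E[e^{Y/2}]\le(1+\mathbf E[X])^{n^2}\le e^{B/16}.$$
Therefore $\mathbf P[Y\ge B/4]\le e^{-B/16}$. ∎

Suppose that $D$ occurs. Call an item *late* if it is, or comes after, the first output item of utility at least $t+Bh$. The other items are *early*. For a band $[y,y+h)$, let $S_y$ be the set of late items that precede the first late item of utility less than $y$. This is a nonempty initial segment of the late items, and all its utilities are at least $y$.

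**Lemma 4.** *On $D$, every regular band $[y,y+h)$ contains a **piece** $P\subseteq S_y$ and a set of **marked** items $M\subseteq S_y$ such that:*

1. *$2A\le|P|\le8\lambda h$ and $|M|\le3|P|/(2A)$;*
2. *$M$ contains the last item of $S_y$;*
3. *if $(a,b)\in G$, $b\in P$, and $a$ is a late item outside $P$, then $a,b\in M$.*

*Proof.* Consider the first late item of utility less than $y+r\ell$, where $1\le r\le R$. By Lemma 1, it forms an upset in $G$ with its predecessor. If it lay below layer $r$, this upset would be long and its span would meet the band. Hence every layer contains an item of $S_y$. For the same reason, the last item of $S_y$ lies in layer $1$.

Let $S(r)$ be the set of items of $S_y$ in layers $1,\dots,r$. Some even $r\in\{2,\dots,R-1\}$ satisfies
$$|S(r+1)\setminus S(r-1)|\le|S(r)|/A.\tag{2}$$
Otherwise we would have $|S(R)|\ge(1+1/A)^{A\ell}\ge2^\ell>8\lambda h$.

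Take the smallest such $r$. Let $P=S(r)$, and let $M$ consist of $S(r+1)\setminus S(r-1)$ together with the last item of $S_y$. The left side of (2) is at least $2$, which gives property 1. Property 2 holds by construction.

For property 3, note that $a$ precedes $b$, so $a\in S_y$. As $a\notin P$, we have $\theta_a\ge y+r\ell>\theta_b$. The span of this upset meets the band, so its length is at most $\ell$. Thus $a$ lies in layer $r+1$ and $b$ in layer $r$. ∎

*Proof of Lemma 2.* Let $J=\lceil B/\ell\rceil$. For each power of two $N$ with $A<N\le8\lambda h$, let $E_N$ be the event that $D$ occurs and at least $J$ regular bands have a piece of size in $[N,2N)$. There are at most $\ell/2$ values of $N$, and every piece belongs to one of these size classes. So if $D$ occurs and $B/2$ bands are regular, some $E_N$ occurs. By Lemma 3, it suffices to prove that
$$\mathbf P[E_N]\le e^{-7B}.\tag{3}$$
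Fix $N$, and put $\delta=Nh$.

*Step 1: an auxiliary model.* An item has a *type*, which consists of a real number $u$ and possibly a *tag* $s\in\{0,h,\dots,Nh\}$. Define a measure $\nu$ on types as follows.

- Untagged types have density $\bar f(u)=\sup_{0\le x\le\delta}f(u-x)$.
- Types with tag $s$ have density $e^{-\ell}f(u-s)\mathbf 1\{u-s\in I\}$.

Let $c$ be a mode of $f$. Then $\bar f(u)=f(u)$ for $u\le c$, and $\bar f(u)=f(u-\delta)$ for $u\ge c+\delta$. Hence $\int\bar f\le1+\lambda\delta/n$. The tagged types have total mass at most $e^{-\ell}(N+1)Bh\lambda/n\le J/n$. The product measure $\nu^n$ therefore has total mass at most $e^{\lambda\delta+J}$.

Given the types of all items, define
$$Q_{ab}=\begin{cases}F\big((u_b-s_b)-(u_a-s_a)\big)&\text{if both $a$ and $b$ are tagged,}\\ F(u_b-u_a)&\text{otherwise.}\end{cases}$$
Since $Q_{ab}+Q_{ba}=1$, Lemma 1(4) gives
$$\sum_{G\in\mathcal G}\int\prod_{(a,b)\in G}Q_{ab}\;d\nu^n\le e^{\lambda\delta+J}.\tag{4}$$

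*Step 2: many images of each descent.* Let $(G,\boldsymbol\theta)\in E_N$. Select the $J$ highest regular bands whose pieces have size in $[N,2N)$. Denote their lower endpoints by $y_1>\dots>y_J$ and their pieces by $P_1,\dots,P_J$. Call a vector of shifts $\mathbf s$ *admissible* if:

- $s_a=0$ for early items;
- $s_a=\delta$ for late items outside the selected pieces;
- on each $P_j$, the shifts lie in $\{0,h,\dots,(N-1)h\}$ and are nondecreasing in output order.

Each piece allows $\binom{|P_j|+N-1}{N-1}\ge2^{N-1}$ choices, so there are at least $2^{(N-1)J}$ admissible vectors.

The *image* of $(G,\boldsymbol\theta,\mathbf s)$ consists of the same transcript $G$ and the following types. Every item receives $u_a=\theta_a+s_a$. Each marked item $a$ of a selected band receives the tag $s_a$, and no other item is tagged.

*Step 3: images have large weight.* We claim that $Q_{ab}\ge F(\theta_b-\theta_a)$ for every $(a,b)\in G$. If both items are tagged, equality holds. Otherwise, by monotonicity of $F$, it suffices to show that $s_a\le s_b$.

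This is clear if $a$ is early. If $a$ is late, so is $b$, and the inequality is clear unless $b$ lies in some $P_j$. In that case Lemma 4(3) forces $a\in P_j$, and admissibility gives $s_a\le s_b$. This proves the claim.

By Lemma 4(1), at most $3NJ/A=NJ/(10\ell)$ items are tagged. Each has $\nu$-density $e^{-\ell}f(\theta_a)$, and each untagged item has density $\bar f(\theta_a+s_a)\ge f(\theta_a)$. So the density of the integral in (4), evaluated at the image, is at least $e^{-NJ/10}$ times the density (1) at $(G,\boldsymbol\theta)$.

*Step 4: the map is injective.* We reconstruct $(\boldsymbol\theta,\mathbf s)$ from the image. The transcript gives the output order. The first late item is the first item with $u\ge t+Bh$, because early items were not shifted.

Tags reveal the original utilities of the marked items, and hence the selected bands. By Lemma 4(2), the last marked item of band $j$ is the last item of $S_{y_j}$. We thus recover the sets $S_{y_1}\subset\dots\subset S_{y_J}$. Put $S_{y_0}=\varnothing$.

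All utilities in $S_{y_{j-1}}$ are at least $y_j+h$, so $P_j\subseteq S_{y_j}\setminus S_{y_{j-1}}$. Within this difference, the items of $P_j$ have $u<y_j+h+(N-1)h=y_j+\delta$. The remaining items belong to no selected piece, so they have $u=\theta+\delta\ge y_j+\delta$. This identifies $P_j$. Finally, $s_a=h\lfloor(u_a-y_j)/h\rfloor$ for $a\in P_j$. All shifts, and therefore all utilities, are determined.

*Step 5: counting.* Partition the triples $(G,\boldsymbol\theta,\mathbf s)$ according to $G$, $\mathbf s$ and the set of tagged items. There are finitely many parts, all measurable. On each part the map is a translation of $\boldsymbol\theta$, and by Step 4 the images of the parts are disjoint. Steps 2 and 3, together with (4), give
$$\mathbf P[E_N]\cdot2^{(N-1)J}e^{-NJ/10}\le e^{\lambda hN+J}.$$
Since $N>30\ell$, we have $(N-1)\log2-N/10-1\ge N/2$. Since $J\ge B/\ell\ge4\lambda h$, it follows that
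$$\mathbf P[E_N]\le e^{\lambda hN-NJ/2}\le e^{-NJ/4}\le e^{-7B}.$$
This proves (3). ∎

### A.2 Theorem 1

Let $B\ge B_0$ and $H=Bh$. Consider an inverted pair whose utilities differ by an amount in $[2H,4H)$. Let $t$ be the smallest multiple of $H$ strictly above the lower utility. Then the event $D_t$ of Lemma 2 occurs, and both utilities lie in $[t-H,t+4H)$.

The number $Z_t$ of utilities in this interval is binomial. Its mean $\mu_t$ satisfies $\mu_t\le5\lambda H$ and $\sum_t\mu_t=5n$. Moreover,
$$\mathbf E[Z_t^2(Z_t-1)^2]\le\mu_t^4+4\mu_t^3+2\mu_t^2\le\mu_t^2(\mu_t+2)^2.$$
By Cauchy–Schwarz and Lemma 2, the expected number of such inverted pairs is at most
$$\sum_t\mu_t(\mu_t+2)\sqrt{\mathbf P[D_t]}=O(n\lambda He^{-B/32})=O(ne^{-B/64}),$$
where we used $\lambda H\le B^2$. Summing over $B,2B,4B,\dots$ gives
$$\mathbf E\big[\#\{\text{inverted pairs at distance at least }2Bh\}\big]=O(ne^{-B/64}).\tag{5}$$

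Take $B=B_0$. The expected number of all pairs at distance less than $2B_0h$ is at most $2\lambda B_0hn=O(\lambda^2n\log^7\lambda)$. Together with (5) and $\Delta\le2K$, this proves the first claim.

Now take $B=B_0+\lceil128\log n\rceil$. By (5), with probability $1-O(1/n)$, no pair at distance at least $2Bh$ is inverted. Then $|\sigma(i)-\tau(i)|$ is at most the number of other items within distance $2Bh$ of $\theta_i$. By a Chernoff bound, this number exceeds $8\lambda Bh$ with probability at most $n^{-2}$. A union bound over $i$ proves the second claim. ∎

### A.3 Theorem 2

*Proof of (a).* Fix $\boldsymbol\theta$. We may assume that $\mathbf E[\Delta(\sigma)]\le\lambda n$. Let $q_{ab}$ be the probability that $a$ and $b$ are compared, and set
$$I_a=\sum_{b\ne a}q_{ab}F'(\theta_b-\theta_a).$$
Recall that $F'=F(1-F)$, and that a coin of bias $p$ has entropy at least $2p(1-p)$. By the chain rule, the entropy of the transcript, given the shuffle and the algorithm's random choices, is at least $\sum_aI_a$.

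By Lemma 1(3), this entropy is at most the sum of the entropies of the integers $\sigma(a)-\tau(a)$. Bound each of these by its cross-entropy with the distribution on $\mathbb Z$ proportional to $e^{-|x|/\lambda}$. This gives
$$\sum_aI_a\le\mathbf E[\Delta(\sigma)]/\lambda+n\log(1+2\lambda)\le n\kappa/2,\qquad\kappa=2+2\log(1+2\lambda).$$
So at least $n/2$ items have $I_a\le\kappa$.

Let $i$ and $j$ be two such items at distance $d\le1/(5\sqrt\kappa)$, and consider exchanging their utilities. This affects only comparisons involving $i$ or $j$, and changes each utility difference by at most $2d\le1$. Because $|(\log F')'|\le1$, the Kullback–Leibler divergence between coins of biases $F(z)$ and $F(z')$ is at most $\frac12(z-z')^2e^{|z-z'|}F'(z)$. By the chain rule, the divergence between the two laws of the run is at most $2e\,d^2(I_i+I_j)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

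Let $p$ be the probability that $i$ is output before $j$. Because the input is shuffled, this probability becomes $1-p$ after the exchange. Hence $|2p-1|\le1/2$, and the pair is inverted with probability at least $1/4$.

Finally, cover the utilities by at most $6\sqrt\kappa\,n/\lambda$ disjoint intervals of length $1/(5\sqrt\kappa)$. By convexity, at least $\frac n4\big(\frac{\lambda}{12\sqrt\kappa}-1\big)$ pairs of items with $I_a\le\kappa$ share an interval. Since $\Delta\ge K$, the claim follows. ∎

*Proof of (b).* Number the items in order of insertion. If $y$ is already in the list and the outcome drawn in advance is $x\prec y$, then $x$ is placed before $y$: it either stops earlier or stops at $y$. Later insertions do not change this order.

Let $k=\lfloor\lambda/72\rfloor$. Fix an item $i$ in the first third of the input, and condition on its utility being at most $n/(2\lambda)$, an event of probability $1/2$. We maintain a *barrier* $y$, initially $i$. Whenever an item $x$ in the middle third satisfies $\theta_x-\theta_y\in[1,2]$ and $x\prec y$, it becomes the barrier. We stop after $k$ replacements.

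The barrier is always at or before $i$ in the list. Its utility stays below $n/(2\lambda)+2k\le n/\lambda-2$, because $\lambda^2\le n$. Given the past, each new item therefore causes a replacement with probability at least $(\lambda/n)F(-2)\ge\lambda/(9n)$. There are at least $n/4$ trials. By comparison with a binomial variable of mean at least $\lambda/36$, all $k$ replacements occur with probability at least $1/2$. In that case $\theta_y\ge\theta_i+k$.

An item $x$ in the last third has utility in $(\theta_i,\theta_i+k)$ with probability $k\lambda/n$. It then loses to $y$ with probability at least $1/2$, and so forms an inversion with $i$. Thus $i$ has $\Omega(k\lambda)=\Omega(\lambda^2)$ expected inversions with the last third. Summing over $i$ completes the proof. ∎

### A.4 Theorem 3

Number the items so that $\theta_1<\dots<\theta_n$, and let $L=3\log\lambda$. Let $q_{ab}$ be the probability that one run compares $a$ and $b$. Call the pair *strong* if $q_{ab}\ge\lambda^{-3}$ and $|\theta_a-\theta_b|\le3L$.

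**Lemma 5.** *If $0<\theta_j-\theta_i\le2L$, then $i$ and $j$ are joined by a path of at most two strong pairs.*

*Proof.* Let $W$ be the set of items with utility in $[\theta_i,\theta_i+2L]$, and $W'$ the set with utility in $[\theta_i-L,\theta_i+3L]$. Let $E$ be the event that, among the outcomes drawn in advance, no upset longer than $L$ has a span meeting $[\theta_i,\theta_i+2L]$. Grouping pairs by their distance gives
$$\mathbf P[E^c]\le\lambda^2\sum_{r\ge0}(3L+r+2)e^{-L-r}\le1/2.$$

We claim that, on $E$, the run compares an item of $W$ with an item of $W'$. Let $x$ be whichever of $i$ and $j$ is output first. If its successor is in $W'$, we are done by Lemma 1(2). Otherwise, on $E$, the successor lies above $W'$. To reach the other of $i$ and $j$, the output must later step from above $\theta_i+2L$ to at most $\theta_i+2L$. On $E$ this step has length at most $L$, so it goes from $W'$ to $W$. This proves the claim.

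Consider the first comparison of this kind. On $E$, each item outside $W'$ beats all of $W$ or loses to all of $W$. Hence permuting the items of $W$ in the input does not change which input positions are compared, up to and including this comparison. The input order is uniform and independent of the drawn outcomes. Conditionally on $E$, the law of the pair is therefore invariant under permutations of $W$.

Some pair is the first one, jointly with $E$, with probability at least $|W'|^{-2}\ge\lambda^{-3}$. If it lies within $W$, then $\{i,j\}$ is strong. Otherwise it contains an item $k\in W'\setminus W$, and both $\{i,k\}$ and $\{j,k\}$ are strong. ∎

Let $N_{ab}$ be the number of runs that observe $a\prec b$. The decision to compare a pair is made before its outcome is seen. Hence $N_{ab}$ is binomial with parameters $m$ and $\pi_{ab}=q_{ab}F(\theta_b-\theta_a)$, and $\log(\pi_{ab}/\pi_{ba})=\theta_b-\theta_a$ whenever $q_{ab}>0$. We take $C$ large enough that the concentration statements below hold simultaneously with probability at least $1-1/n$.

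*Proof of (a).* Let $\pi_0=\lambda^{-12}$. By Chernoff bounds, $|\log(N_{ab}/(m\pi_{ab}))|\le\varepsilon/8$ whenever $\pi_{ab}\ge\pi_0/8$, and $N_{ab}<m\pi_0/4$ otherwise.

Call a pair *measured* if both of its counts are at least $m\pi_0/4$. Strong pairs have $\pi_{ab},\pi_{ba}\ge\pi_0/2$, so they are measured. For a measured pair, $\log(N_{ab}/N_{ba})$ is within $\varepsilon/4$ of $\theta_b-\theta_a$.

The estimator proceeds as follows.

1. If $i$ and $j$ are joined by a path of at most two measured pairs, add the log-ratios along one such path to obtain $\hat d_{ij}$.
2. *Link* $i$ and $j$ if $\hat d_{ij}$ is defined and $|\hat d_{ij}|\le L+1$.
3. *Declare* $i$ to be below $j$ if $\hat d_{ij}>\varepsilon/2$. Do so also if they lie in different components of the link graph and most runs output $i$ before $j$.
4. Return any ranking that respects the declarations.

Each $\hat d_{ij}$ is within $\varepsilon/2$ of $\theta_j-\theta_i$. By Lemma 5, it is defined for all pairs within distance $2L$. In particular, items within distance $L$ are linked, so items in different components are separated by a gap longer than $L$ between consecutive utilities.

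A run sees an upset across such a gap with probability $O(\lambda^2e^{-L})\le1/4$. If it sees none, its output respects the gap, by Lemma 1. By Hoeffding's inequality, each such gap is respected by most runs. Hence all declarations are true.

It remains to consider $i$ and $j$ in the same component, with $\theta_j-\theta_i>\varepsilon$. Links have length at most $L+2$, and therefore so do all gaps between $i$ and $j$. If $\theta_j-\theta_i\le2L$, the pair is declared directly. Otherwise, let $k$ be the first item with $\theta_k>\theta_i+\varepsilon$. Then $\theta_k-\theta_i\le L+5/2$, so $i$ is declared below $k$, and $\theta_j-\theta_k>\varepsilon$. Repeating from $k$ gives a chain of declarations from $i$ to $j$. ∎

*Proof of (b).* For a pair $e=\{a,b\}$ with $a<b$, put
$$z_e=\theta_b-\theta_a,\qquad n_e=N_{ab}+N_{ba}\le m,\qquad\xi_e=N_{ab}-n_eF(z_e).$$
Write $k\in e$ if $a\le k<b$, and let $|e|=b-a\le\lambda(z_e+1)$. At most $\lambda^2(r+1)^2$ pairs $e\ni k$ have $z_e\le r$. Hence, for every $k$,
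$$\sum_{e\ni k}(z_e+1)^2\exp(-z_e/2)=O(\lambda^2).\tag{6}$$

The sum $\Xi_k=\sum_{e\ni k}\xi_e$ is the final value of a martingale with increments bounded by $1$. By (6), its total conditional variance is at most some $V=O(\lambda^2m)$. The inequality of Freedman (1975) gives $\mathbf P[|\Xi_k|\ge x]\le2\exp(-x^2/(2V+2x))$. Using this and Chernoff bounds, we may assume that
$$\max_k|\Xi_k|=O(\lambda\sqrt{m\log n}),\qquad n_e\ge m\lambda^{-3}/2\ \text{ for all strong }e.$$

Describe a candidate estimate by its errors $\gamma_k$ on the gaps $\theta_{k+1}-\theta_k$, and put $\gamma_e=\sum_{k\in e}\gamma_k$. For $s\in[0,1]$, consider the equations
$$\sum_{e\ni k}n_e\big[F(z_e+\gamma_e)-F(z_e)\big]=s\,\Xi_k,\qquad k=1,\dots,n-1.\tag{7}$$
These are the likelihood equations when $N_{ab}$ is replaced by $n_eF(z_e)+s\xi_e$, with $n_e$ unchanged. The case $s=1$ corresponds to the observed data.

The comparison graph is connected, so the log-likelihood has a negative definite Hessian in $\boldsymbol\gamma$. For $s<1$, every compared pair has two positive counts, so a maximizer exists. Thus (7) has a unique solution $\boldsymbol\gamma(s)$, which is continuous on $[0,1)$, and $\boldsymbol\gamma(0)=0$.

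We claim that every solution of (7) with $\|\boldsymbol\gamma\|_\infty\le1/(4\lambda)$ satisfies
$$\|\boldsymbol\gamma\|_\infty=O\big(\lambda^{27}\sqrt{(\log n)/m}\big).\tag{8}$$
For such a solution, $|\gamma_e|\le(z_e+1)/4$. By the mean value theorem, the summand in (7) equals $c_e\gamma_e$ for some $c_e\ge0$. Since $\frac14\exp(-|x|)\le F'(x)\le\exp(-|x|)$, we have
$$c_e\le2m\exp(-3z_e/4)\ \text{ for all }e,\qquad c_e\ge m\lambda^{-15}\ \text{ for strong }e.$$

Fix $k_0$, and set
$$\alpha=\lambda^{-20},\qquad w_k=\exp(-\alpha|k-k_0|),\qquad w_e=\min_{k\in e}w_k,\qquad U=\sum_kw_k\gamma_k^2.$$
For $k\in e$ we have $0\le w_k-w_e\le\alpha|e|\exp(\alpha|e|)\,w_e$. Multiply (7) by $w_k\gamma_k$ and sum over $k$. By Cauchy–Schwarz, the resulting left side is at least
$$\sum_ec_ew_e\gamma_e^2-\alpha\sum_ec_e|e|^2\exp(\alpha|e|)\sum_{k\in e}w_k\gamma_k^2.\tag{9}$$
As $\alpha|e|\le(z_e+1)/4$, the subtracted term is $O(\alpha m\lambda^4)\,U$ by (6).

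For the first term, apply Lemma 5 to items $k$ and $k+1$. It expresses $\gamma_k$ as a signed sum of at most two values $\gamma_e$, where each $e$ is strong and has $k$ or $k+1$ as an endpoint. Such a pair has $w_e\ge w_k/2$ and serves at most four values of $k$. Hence $U\le16\sum_{e\text{ strong}}w_e\gamma_e^2$. The expression (9) is therefore at least
$$m\big(\lambda^{-15}/16-O(\lambda^{-16})\big)U\ge m\lambda^{-16}U.$$

The resulting right side is at most
$$\max_k|\Xi_k|\,\Big(\sum_kw_k\Big)^{1/2}\sqrt U=O\big(\lambda^{11}\sqrt{m\log n}\big)\sqrt U.$$
Since $|\gamma_{k_0}|\le\sqrt U$ and $k_0$ was arbitrary, (8) follows.

For $C$ large, the bound in (8) is at most $\varepsilon/(4\lambda)\le1/(8\lambda)$. By continuity, $\|\boldsymbol\gamma(s)\|_\infty\le\varepsilon/(4\lambda)$ for all $s<1$. Any limit point as $s\to1$ solves (7) with $s=1$, and is therefore the unique ML estimate. It satisfies $|\gamma_e|\le\varepsilon(z_e+1)/4$, which is less than $z_e$ whenever $z_e>\varepsilon$. The induced ranking is $\varepsilon$-accurate. ∎
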